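# CurveSh: The Most Permissive Shield for Model-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield for model-free reinforcement learning (RL) must enforce a cost constraint without knowing the dynamics. ProSh does so using only a critic that is within $\Delta$ of the minimal-cost $Q$-function. We determine exactly how much any shield can allow on the basis of this information. We introduce CurveSh, whose risk budget is a concave function of the unknown true value. It meets the cost threshold with no error term. In every constrained MDP, stochastic or not, it allows every policy that any safe critic-based shield allows. Its budgets are bounded below by an explicit function, built from a Bernoulli convolution, which is also the minimax cost of acting on an approximate $Q$-function. With an exact critic the budget collapses to one number, and the shield is ProSh plus a bet on the temporal-difference error. With an inexact critic, order $t$ numbers suffice at step $t$, and order $t$ are necessary up to the effective horizon. Finally, CurveSh preserves optimality in environments that are deterministic up to crashes, with a cost overhead that is best possible to first order in $\Delta$.

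## 1 Introduction

Shielding keeps a learning agent safe by filtering its actions [1]. When the constraint bounds an expected cost, the shield must decide how to share a risk budget among the outcomes of each action. Given a model, this can be done without excluding any safe policy [8, 10].

Hamel-De le Court, Ohlmann and Belardinelli [9] replace the model by a backup critic $Q_b$ with error $\Delta$. Their shield, ProSh, gives every successor state the same surplus above its estimated minimal cost. It is safe up to an error $2\Delta/(1-\gamma)$, and it preserves optimality in deterministic environments. Equal sharing is one rule among many, which raises a question: **what is the most that a shield can allow if all it knows is an approximate cost critic?**

We answer with a single shield that contains all the others. Our contributions are as follows.

1. We compute the least cost that a $\Delta$-accurate critic can guarantee (Theorem 1).
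2. We define CurveSh, and prove that it is safe and reproduces every safe model-free shield (Theorems 2 and 3).
3. We show that one scalar budget is enough for an exact critic, and that no fixed number of scalars is enough for all inexact critics (Theorems 4 and 5).
4. We extend the optimality theorem of [9] to a class of stochastic environments, lower its overhead, and prove a lower bound that matches to first order (Theorem 6).

The paper is theoretical. The proofs are in the appendix.

**Related Work.**

**Shielding** with a risk budget is sound and complete for known MDPs [8] and for robust MDPs with a separate uncertainty set at each state-action pair [10]. The condition $\|Q_b-Q_b^*\|_\infty\le\Delta$ couples different states, so the latter result does not cover it. Heck et al. [11] show that no safe shield allows all safe policies if it sees only the proposed action distributions. As in [8, 10], we avoid this obstacle by letting the agent propose budgets too.

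**State augmentation** by a scalar budget appears in [5, 15]. Brahmanage and Kumar [4] use the same equal sharing as ProSh with an exact critic, and note that it may exclude feasible policies. Neither [4] nor [9] identifies what a critic can certify.

**Approximate $Q$-values** yield a greedy policy that loses at most $2\Delta/(1-\gamma)$ [14]. Theorem 1 gives the exact minimax counterpart over all ways of using the critic along a trajectory.

**Betting and duality** supply two ideas that we borrow. The bet in Theorem 4 is the coin-betting variable for a bounded mean [16], whose optimality for testing is due to Clerico [6]. Indexing a guarantee by a hidden quantity goes back to games with vector payoffs and incomplete information [2, 3]. The true value also resembles a consistent price inside a bid-ask spread [12].

## 2 Background

### 2.1 Key Concepts

A **constrained MDP** (CMDP) $\mathcal M$ has a countable state set, an initial state $s_i$ and actions $A=\{1,\dots,m\}$ with $m\ge2$. Taking $a$ in $s$ draws a cost $c\in[0,c_{\max}]$ and a successor $s'$ from a finitely supported joint law. This includes the costs $c(s,a)$ of [9]. Costs are discounted by $\gamma\in(0,1)$, and $B=c_{\max}/(1-\gamma)$. Rewards are bounded and may have their own discount factor.

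**Policies** may be randomized and may depend on the whole path. We write $\mathcal C(\pi)$ for the expected discounted cost. The constrained RL problem is to maximize reward subject to $\mathcal C(\pi)\le d$.

The **minimal costs** satisfy $Q_b^*(s,a)=\mathbb E[c+\gamma V^*(s')]$ and $V^*(s)=\min_aQ_b^*(s,a)$. A **critic** is a function $Q_b$ with values in $[0,B]$; clipping to this range never increases its error. The pair $(\mathcal M,Q_b)$ is **accurate** if $\|Q_b-Q_b^*\|_\infty\le\Delta$. Throughout we assume
$$0\le 2\Delta\le c_{\max}.$$
Outside this range, the error term of [9] exceeds the largest possible cost $B$.

Given $q=Q_b(s,\cdot)$, the true vector $Q_b^*(s,\cdot)$ lies in
$$\mathrm{Box}(q)=\prod_aI_a,\qquad I_a=[q_a-\Delta,q_a+\Delta]\cap[0,B].$$

A **crash** is a transition of cost $c_{\max}$ to an absorbing state in which every action costs $c_{\max}$.

### 2.2 The Model-free Shielding Problem

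**Definition 1 (Model-free shield).** At step $t$ the shield receives $q_t=Q_b(s_t,\cdot)$ and a message $z_t$ from the agent. The action $a_t$ is then drawn and its cost $c_t$ is revealed. A *model-free shield* $\Sigma$ maps each *record*
$$h=(q_0,z_0,a_0,c_0,\dots,q_t,z_t)$$
to a distribution on $A$. An *agent* is any map from finite paths to messages, and it may depend on $\mathcal M$. Together they *induce* a policy.

Fix the initial vector $q_0$. The shield is *$d$-safe* if the induced policy has cost at most $d$ for every agent and every accurate pair with $Q_b(s_i,\cdot)=q_0$.

The agent sees the states, whereas the shield sees only critic values and costs. In particular, it cannot recognize a state and estimate its transitions. Private coins and replies to the agent add no power. The agent can send its rule for responding as a message, and conditioning the action on the record removes the coins without changing the law of paths.

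ProSh is thus a model-free shield. By [9, Theorem 1, as stated in its appendix], it is $d$-safe when started with risk $x_0=\gamma(d-2\Delta/(1-\gamma))\ge\gamma\min q_0$. It never reads the costs, so random costs do not affect this bound.

**Limits of equal sharing: a motivating example.** Take an exact critic. In $\mathcal M_1$, every initial action reaches $s_1$ at no cost with probability $p$, and crashes otherwise. In $s_1$, action 1 earns the only reward and crashes, while the other actions lead to a cost-free sink.

For $d=(1-p)B+p\gamma B$, always playing action 1 is feasible. ProSh shares the surplus $p\gamma B$ between $s_1$ and the crash state, where it is useless. It can therefore play action 1 with probability at most $p$, and obtains a fraction $p$ of the optimum. We will see that this loss is avoidable.

Now let $\mathcal M_2$ be $\mathcal M_1$ with the initial crash replaced by a free move to the sink, and let $d=p\gamma B$. Always playing action 1 is again feasible. However, the record at $s_1$ is the same as in the variant where $s_1$ is reached surely. Hence *every* $d$-safe model-free shield plays action 1 with probability at most $p$. Our goal is to separate these two kinds of loss exactly.

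## 3 CurveSh: Theoretical Foundations

### 3.1 The Cost a Critic Can Guarantee

Let $\xi_0,\xi_1,\dots$ be independent, each equal to $0$ with probability $1/m$ and to $1$ otherwise. Their discounted sum $Y=\sum_t\gamma^t\xi_t$ is a Bernoulli convolution. Define, on $\mathbb R$,
$$F(v)=\mathbb E\min(B,\,v+2\Delta Y),\qquad G(u)=\mathbb E\min(B,\,u+2\gamma\Delta Y).$$
Both functions are concave and nondecreasing.

**Theorem 1 (Minimax cost).**

(i) There is a map $\pi^\flat$ from critic vectors to action distributions such that, in every accurate pair, the policy $s\mapsto\pi^\flat(Q_b(s,\cdot))$ has cost at most $F(V^*(s_i))$.

(ii) For every $v\in[0,B]$ and every model-free shield, there is an accurate pair with $V^*(s_i)=v$ in which an agent sending a constant message incurs cost at least $F(v)$.

For $v\le B-2\Delta/(1-\gamma)$, the minimax loss $F(v)-v$ equals $(1-\frac1m)\frac{2\Delta}{1-\gamma}$. Above that level, the whole law of $Y$ matters. For example, let $\Delta>0$, $m=2$ and $\gamma=(\sqrt5-1)/2$. The law of $Y$ is then singular [7], so $F$ is strictly concave on that upper range although $F''=0$ almost everywhere.

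### 3.2 Shielded Policies, Safety and Completeness

A **risk curve** is a bounded concave function on $[0,B]$. The shield stores a curve $\psi$, where $\psi(v)$ is the cost still allowed *if the true minimal cost of the current state is $v$*.

**Definition 2 (Valid proposal).** A *proposal* consists of a distribution $\pi$ on $A$ and a risk curve $\varphi_a$ for each action in its support. It is *valid* at $(q,\psi)$ if it satisfies two conditions.

- **(R) Realizability:** $\varphi_a\ge G$ on $[0,B]$.
- **(C) Consistency:** $\sum_a\pi_a\varphi_a(u_a)\le\psi(\min_au_a)$ for all $u\in\mathrm{Box}(q)$.

After action $a$ and cost $c$, the stored curve becomes
$$\psi'(v)=\frac{\varphi_a(c+\gamma v)-c}{\gamma}.\tag{1}$$

**Definition 3 (Shield-map).** Let $d_{\min}=G(\min q_0+\Delta)$ and $d\ge d_{\min}$. The shield $\Xi_d$, called CurveSh, starts with $\psi\equiv d$. If the agent's message is a valid proposal, it executes that proposal. Otherwise it executes the *fallback*, which has $\varphi_a=G$ for all $a$. The fallback plays a greedy action at step 0, and $\pi^\flat(q)$ at later steps.

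**Theorem 2 (Safety).** If $d\ge d_{\min}$, the fallback is always valid and $\Xi_d$ is $d$-safe. If $d<d_{\min}$, no model-free shield is $d$-safe.

The next theorem is our main result.

**Theorem 3 (Completeness).** Let $\Sigma$ be any $d$-safe model-free shield. Its records can be translated, step by step, into valid proposals on which $\Xi_d$ outputs the same action distributions as $\Sigma$. Hence, in every accurate pair, each policy induced by $\Sigma$ is also induced by $\Xi_d$.

If $\Delta>0$, the proposals can be chosen so that the curve stored at step $t$ is a minimum of at most $t+1$ affine functions.

Maximizing reward under $\Xi_d$ is an unconstrained RL problem on the augmented states $(s,\psi)$. By Theorems 2 and 3, its value is the best reward available under any $d$-safe model-free shield, for every reward function.

### 3.3 The Size of the Risk Budget

With an exact critic, curves are unnecessary. Write $V_b(s)=\min_aQ_b(s,a)$.

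**Theorem 4 (Exact critics).** If $\Delta=0$, the policies induced by $\Xi_d$ are exactly those generated by the following rule. Keep a scalar $X$, initially $d$. At each step choose $\pi$, budgets $y_a\ge q_a$ with $\sum_a\pi_ay_a\le X$, and bets $\theta_a\in[0,1]$. After observing $a,c,s'$, put $Z=c+\gamma V_b(s')$ and
$$X'=V_b(s')+\frac{y_a-q_a}{\gamma}\,e_a(Z),\qquad e_a(Z)=\theta_a\frac{Z}{q_a}+(1-\theta_a)\frac{B-Z}{B-q_a}.$$
If $q_a\in\{0,B\}$, take $e_a\equiv1$.

The choice $\theta_a=q_a/B$ gives $e_a\equiv1$, which is ProSh with risk $x=\gamma X$. Any other choice bets the surplus on the temporal-difference error $Z-q_a$. In $\mathcal M_1$, the bet $\theta_a=0$ moves the whole surplus to $s_1$ and attains the optimum. Thus, with an exact critic, ProSh is one scalar output short of being the most permissive shield.

Inexact critics behave differently. To state this independently of any representation, call an agent *blind* if its messages depend only on the critic values, actions and costs seen so far. Say that $\Sigma$ *simulates* $\Sigma'$ if, for each blind agent of $\Sigma'$, some blind agent of $\Sigma$ induces the same law on paths in every accurate pair starting from $q_0$. By Theorem 3, $\Xi_d$ simulates every $d$-safe shield.

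A shield has *$N$ memory states at step $n$* if the pairs (record at step $n$, action $a_n$) fall into $N$ classes, and its later outputs depend on that pair only through its class.

**Theorem 5 (Inexact critics).** Let $m=2$, $n\ge1$ and $0<4\Delta\le\gamma^{n+1}B$. There are $q_0$, $d\ge d_{\min}$ and $\lambda>0$ such that, for every $\varepsilon>0$, any $(d+\varepsilon)$-safe shield that simulates $\Xi_d$ has at least $(\lambda/4\varepsilon)^n$ memory states at step $n$.

As $\varepsilon\to0$, this is the capacity of $n$ scalars stored to precision $\varepsilon$. The linear growth in Theorem 3 is therefore necessary for $n$ up to about $\log(B/4\Delta)/\log(1/\gamma)$. The constant $\lambda$ is very small, so the theorem does not exclude good approximations with small budgets.

## 4 Safe RL through Risk Curves

### 4.1 Learning Algorithm

Any RL method can drive the shield, and the critic may change between episodes.

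**Algorithm 1: one episode of CurveSh**

1. Set $s\leftarrow s_i$ and $\psi\equiv d$.
2. Ask the actor for a proposal at $(s,\psi)$.
3. If (R) or (C) fails at $q=Q_b(s,\cdot)$, substitute the fallback.
4. Draw $a\sim\pi$, and observe the reward, $c$ and $s'$.
5. Update $\psi$ by (1), store the transition, set $s\leftarrow s'$ and return to step 2.

The tests are explicit when the curves are minima of lines. Condition (C) takes at most $m$ linear programs per line of $\psi$. A line $y+\beta u$ satisfies (R) exactly when
$$y\ge(1-\beta)^+B+2\gamma\Delta\int_0^{\bar\beta}\chi(\tau)\,d\tau,$$
where $\chi$ is the quantile function of $Y$ and $\bar\beta$ is $\beta$ clipped to $[0,1]$. Indeed, with $k=B-u$,
$$G(u)-\beta u=(1-\beta)B+\beta k-\mathbb E(k-2\gamma\Delta Y)^+.$$
For $0<\beta<1$ this is largest at $k=2\gamma\Delta\chi(\beta)$. For other $\beta$ it is monotone in $k$.

### 4.2 Optimality

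The example $\mathcal M_2$ shows that no model-free shield is optimal in all stochastic environments. Call a CMDP *deterministic up to crashes* if each state-action pair has at most one outcome $(c,s')$ other than a crash. This class contains $\mathcal M_1$ and all deterministic CMDPs. Let
$$\mathcal E=\frac{2(1+\gamma)\Delta}{1-\gamma}.$$

**Theorem 6 (Optimality and its price).**

(i) In an accurate pair that is deterministic up to crashes, every policy of cost at most $d$ is induced by $\Xi_{d+\mathcal E}$, using affine curves only.

(ii) Let $4\Delta\le c_{\max}$. There are a deterministic accurate pair and a threshold $d$ such that any $d'$-safe model-free shield attaining the constrained optimum at $d$ has
$$d'\ge d+\Big(1-\frac{4\Delta}{c_{\max}}\Big)\mathcal E.$$

Theorems 1 and 3 of [9] together give overhead $4\Delta/(1-\gamma)$, for deterministic environments only. Part (ii) shows that no change of shield removes the horizon factor. It does not apply to shields that assume determinism for their safety, such as the variant in the appendix of [9].

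## 5 Conclusion

We characterized the policies that a shield can allow from an approximate cost critic and the observed costs. The characterization is itself a shield. It needs one scalar when the critic is exact, and a growing budget when it is not.

Two questions remain open. One is how much reward is lost by limiting curves to a few lines. The other is how much more can be allowed with side information, such as known costs or recognizable states.

## A Technical Appendix

We use two facts. First, $Y$ has the law of $\xi_0+\gamma Y'$ for an independent copy $Y'$, so
$$F(v)=\tfrac1mG(v)+\big(1-\tfrac1m\big)G(v+2\Delta).\tag{2}$$
Second, for $c\in[0,c_{\max}]$,
$$c+\gamma F(v)=\mathbb E\min(c+\gamma B,\;c+\gamma v+2\gamma\Delta Y)\le G(c+\gamma v).\tag{3}$$
By (3), condition (R) implies that the updated curve satisfies $\psi'\ge F\ge0$ on $[0,B]$.

### A.1 Proof of Theorem 1

**Lemma 1.** In an accurate pair, a policy that starts from a curve $\psi_0$ and always executes valid proposals has cost at most $\psi_0(V^*(s_i))$.

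*Proof.* Condition on the path up to $s_t$ and on $a_t=a$. By (1) and Jensen's inequality,
$$\mathbb E\big[c_t+\gamma\psi_{t+1}(V^*(s_{t+1}))\big]=\mathbb E\,\varphi_a\big(c_t+\gamma V^*(s_{t+1})\big)\le\varphi_a(Q_b^*(s_t,a)).$$
Average over $a$ and apply (C) with $u=Q_b^*(s_t,\cdot)$. The result is at most $\psi_t(V^*(s_t))$. By induction,
$$\mathbb E\Big[\sum_{k<t}\gamma^kc_k+\gamma^t\psi_t(V^*(s_t))\Big]\le\psi_0(V^*(s_i)).$$
Drop the term $\psi_t\ge0$ and let $t\to\infty$. ∎

**Lemma 2.** For every $q$ there is a distribution $\pi=\pi^\flat(q)$ such that $\sum_a\pi_aG(u_a)\le F(\min u)$ for all $u\in\mathrm{Box}(q)$.

*Proof.* Put $T_a=G(q_a+\Delta)$ and define the continuous functions
$$N_b(p)=\max_{|v-q_b|\le\Delta}\big[p\,(G(v)-T_b)-F(v)\big].$$
If $u\in\mathrm{Box}(q)$ has its minimum at $b$, then
$$\sum_a\pi_aG(u_a)-F(\min u)\le\sum_a\pi_aT_a+N_b(\pi_b).\tag{4}$$
Choose $\pi$ to maximize $\sum_b\int_0^{\pi_b}N_b$ over the simplex, and let $S$ be its support. Moving mass from $a\in S$ to any $b$ shows that $N_b(\pi_b)\le N_a(\pi_a)$. It therefore suffices to find one $b\in S$ for which the right side of (4) is nonpositive.

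For $b\in S$, let $v_b$ attain $N_b(\pi_b)$. Put
$$t_b=G(v_b+2\Delta)\ge T_b,\qquad\delta_b=t_b-G(v_b)\ge0,\qquad\tau=\sum_{b\in S}\pi_bt_b.$$
By (2), $F(v_b)=t_b-\delta_b/m$. The right side of (4) equals $\sum_{a\ne b}\pi_aT_a+\pi_bG(v_b)-F(v_b)$, so it is at most $\tau-t_b-(\pi_b-\frac1m)\delta_b$. Suppose, for a contradiction, that
$$\tau-t_b>\big(\pi_b-\tfrac1m\big)\delta_b\quad\text{for all }b\in S.\tag{5}$$

Let $\delta^*=\max\{\delta_b:b\in S,\ t_b\ge\tau\}$. If $t_a<t_b$, then $v_a<v_b$, and concavity gives $\delta_a\ge\delta_b$. Hence $\delta_b\ge\delta^*$ whenever $t_b<\tau$. We check that (5) still holds with $\delta^*$ in place of $\delta_b$.

- If $t_b\ge\tau$, then (5) forces $\pi_b<1/m$, and $\delta_b\le\delta^*$.
- If $t_b<\tau$ and $\pi_b\ge1/m$, use $\delta_b\ge\delta^*$.
- If $t_b<\tau$ and $\pi_b<1/m$, the left side is positive and the right side is not.

Averaging with weights $\pi_b$ gives $0>\delta^*(\sum_b\pi_b^2-\frac1m)\ge0$, a contradiction. ∎

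**Part (i).** By Lemma 2, the proposal $(\pi^\flat(q),G)$ is valid whenever $\psi\ge F$. Apply Lemma 1 with $\psi_0=F$.

**Part (ii).** For $u\in[0,B]$, put
$$c(u)=\min(c_{\max},u),\qquad n(u)=\frac{u-c(u)}{\gamma}\in[0,B].$$
Then
$$c(u)+\gamma F(n(u))=G(u).\tag{6}$$
If $u\ge c_{\max}$, this is equality in (3), because $c_{\max}+\gamma B=B$. If $u<c_{\max}$, both sides equal $u+2\gamma\Delta\,\mathbb EY$, because $2\Delta Y\le B$.

Consider states $(v,b)\in[0,B]\times A$. In state $(v,b)$, give action $b$ the value $u=v$, and every other action the value $u=\min(B,v+2\Delta)$. An action of value $u$ costs $c(u)$ and leads to $(n(u),b')$, with $b'$ uniform. Only countably many states are reachable from a given one.

These values solve the Bellman equation, so they equal $Q_b^*$, and $V^*(v,b)=v$. The critic that assigns $\min(B,v+\Delta)$ to all actions is accurate.

Start at $(v,b_0)$ with $b_0$ uniform. At each step, $b_t$ is independent of $v_t$ and the record, so the shield selects it with conditional probability exactly $1/m$. By (6) and (2), the process $\sum_{k<t}\gamma^kc_k+\gamma^tF(v_t)$ is a bounded martingale. The cost averaged over $b_0$ is therefore exactly $F(v)$, and some $b_0$ gives at least $F(v)$. ∎

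### A.2 Proof of Theorem 2

Let $d\ge d_{\min}$. At step 0, a greedy action $a$ satisfies $G(u_a)\le G(q_{0,a}+\Delta)\le d$, so the fallback is valid. At later steps $\psi\ge F$, and Lemma 2 applies. Lemma 1 now shows that $\Xi_d$ is $d$-safe.

For the converse, we attach risk curves to an arbitrary model-free shield $\Sigma$. A *scenario* $\omega$ is an accurate pair together with an agent. Write $v(\omega)$ for the minimal cost of its initial state. For a record $h$, an action $a$ and a cost $c$, let $J(hac,\omega)$ be the cost incurred in $\omega$ when $\Sigma$ is run with $hac$ prefixed to every record.

A *continuation* is a finite family $(\rho_j,c_j,\omega_j)$, where the $\rho_j$ are probabilities and $c_j\in[0,c_{\max}]$. Its *value* is $\sum_j\rho_j(c_j+\gamma v(\omega_j))$. Define
$$\Phi_{h,a}(u)=\sup\sum_j\rho_j\big(c_j+\gamma J(hac_j,\omega_j)\big),$$
where the supremum is over continuations of value $u$.

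**Lemma 3.** Each $\Phi_{h,a}$ is concave, and $G\le\Phi_{h,a}\le B$. Suppose $\Sigma$ is $d$-safe. For each record $h$ starting with $q_0$ and ending with $(q,z)$, the proposal $(\Sigma(h),(\Phi_{h,a})_a)$ is valid at $(q,\Psi_h)$. Here $\Psi_h\equiv d$ at step 0, and
$$\Psi_h(v)=\frac{\Phi_{h',a'}(c+\gamma v)-c}{\gamma}\quad\text{if }h=(h',a',c,q,z).$$

*Proof.* Mixing two continuations gives concavity, and the upper bound is immediate. For the lower bound, take the cost $c(u)$ followed by a uniform choice among the $m$ scenarios of Theorem 1(ii) with minimal cost $n(u)$. This continuation has value $u$, and its cost is $G(u)$ by (6). This proves (R).

For (C), fix $u\in\mathrm{Box}(q)$ and $\epsilon>0$. For each $a$, choose a continuation of value $u_a$ whose cost is within $\epsilon$ of $\Phi_{h,a}(u_a)$. Form a scenario $\omega$ from disjoint copies of all the scenarios involved, and a new initial state. At this state the critic is $q$, the agent sends $z$, and action $a$ starts its chosen continuation. Inside each copy, the agent follows the agent of that copy.

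Minimal costs inside the copies are unchanged, and $Q_b^*=u$ at the new state. So the pair is accurate, and $v(\omega)=\min u$. When $\Sigma$ is run in $\omega$ with first record $h$, its cost is at least
$$\sum_a\Sigma(h)_a\Phi_{h,a}(u_a)-\epsilon.$$

At step 0, this cost is at most $d$ by safety. At later steps it equals $J(h'a'c,\omega)$. The one-point continuation $(1,c,\omega)$ then gives
$$c+\gamma J(h'a'c,\omega)\le\Phi_{h',a'}(c+\gamma\min u),$$
so the cost is at most $\Psi_h(\min u)$. Let $\epsilon\to0$. ∎

If $\Sigma$ is $d$-safe, apply (R) and (C) at step 0 with $u_a=\min(B,q_{0,a}+\Delta)$. Since $G$ is nondecreasing and constant on $[B,\infty)$, this gives $d\ge d_{\min}$. ∎

### A.3 Proof of Theorem 3

Translate the record $h$ into the proposal $(\Sigma(h),(\Phi_{h,a})_a)$. By (1) and induction, $\Xi_d$ then stores $\Psi_h$. By Lemma 3, it accepts the proposal. This proves the first claim.

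For the second claim we use the sandwich form of Fenchel duality [13, §31]. Let $C,D\subseteq\mathbb R^k$ be convex sets whose relative interiors meet. Let $f:C\to\mathbb R$ be concave and $g:D\to\mathbb R$ convex, with $f\le g$ on $C\cap D$. Then some affine $\ell$ satisfies $f\le\ell$ on $C$ and $\ell\le g$ on $D$.

**Lemma 4.** Let $\Delta>0$, let $\psi$ be a minimum of $n$ lines, and let $(\pi,(\Phi_a))$ be valid at $(q,\psi)$. Then there is a valid proposal $(\pi,(\varphi_a))$ in which each $\varphi_a\ge\Phi_a$ is a minimum of at most $n+1$ lines.

*Proof.* Each $I_a$ has nonempty interior, so the sandwich theorem applies below. For each $a$ in the support of $\pi$, we collect lines that dominate $\Phi_a$ on $[0,B]$, and let $\varphi_a$ be their minimum. Then (R) is automatic.

First let $M_a=\sup_{I_a}\Phi_a$. Collect a line that dominates $\Phi_a$ on $[0,B]$ and is at most $M_a$ on $I_a$. Next, we collect one more line per action for each line $x+\beta v$ of $\psi$, so that (C) holds for that line.

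*Case $\beta\le0$.* The function $x+\beta\min u$ is convex. Hence some affine function $\alpha+\sum_a\mu_au_a$ dominates $\sum_a\pi_a\Phi_a(u_a)$ on $[0,B]^m$ and is at most $x+\beta\min u$ on the box. Put
$$y_a=\sup_{w\in[0,B]}\big(\pi_a\Phi_a(w)-\mu_aw\big),$$
reading $\pi_a\Phi_a$ as $0$ outside the support. Then $\sum_ay_a\le\alpha$. For $a$ in the support, collect the line $(y_a+\mu_aw)/\pi_a$. Outside the support, $y_a+\mu_aw\ge0$ on $[0,B]$, so omitting these terms only decreases the sum. Thus (C) holds for this line.

*Case $\beta>0$.* Now $\beta\min u=\min_b\beta u_b$. Condition (C) for this line is therefore equivalent to
$$\sum_{a\ne b}\pi_aM_a+L_b\le x\ \text{ for all }b\in A,\qquad L_b=\sup_{w\in I_b}\big(\pi_b\Phi_b(w)-\beta w\big).$$
For $b$ in the support, collect a line that dominates $\Phi_b$ on $[0,B]$ and is at most $(L_b+\beta w)/\pi_b$ on $I_b$. Replacing $\Phi$ by $\varphi$ increases none of the numbers $M_a$ and $L_b$. So (C) holds for this line too. ∎

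We now maintain the invariant that $\psi_t\ge\Psi_h$ and that $\psi_t$ is a minimum of at most $t+1$ lines. It holds at step 0. Given the invariant, the proposal of Lemma 3 is valid at $(q,\psi_t)$, and we send the proposal of Lemma 4 in its place. Since $\varphi_a\ge\Phi_{h,a}$, update (1) restores the invariant. ∎

### A.4 Proof of Theorem 4

Here $\mathrm{Box}(q)=\{q\}$, $V_b=V^*$, and $G(u)=u$ on $[0,B]$.

Given a policy that follows the rule, propose $\varphi_a(u)=u+(y_a-q_a)e_a(u)$. This line satisfies (R), and $\varphi_a(q_a)=y_a$. By (1), $\psi(V_b(s))=X$ at every step. Condition (C) is then $\sum_a\pi_ay_a\le X$, so the proposal is valid.

Conversely, take a run of $\Xi_d$. We follow the rule while maintaining $X\ge\psi(V_b(s))$. Choose the same $\pi$, and $y_a=\varphi_a(q_a)$ on its support. Then $y_a\ge q_a$ by (R), and $\sum_a\pi_ay_a\le X$ by (C).

If $0<q_a<B$, let $\ell\ge\varphi_a$ be a supporting line at $q_a$. The function $\ell(u)-u$ is affine and nonnegative on $[0,B]$, so it is a nonnegative combination of $u$ and $B-u$. Its value at $q_a$ is $y_a-q_a$. It therefore equals $(y_a-q_a)e_a(u)$ for some $\theta_a\in[0,1]$. With this bet,
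$$X'=\frac{\ell(Z)-c}{\gamma}\ge\psi'(V_b(s')).$$
If $q_a\in\{0,B\}$, then $Z\in[0,B]$ has mean $q_a$ and so equals $q_a$ surely. In this case $X'=\psi'(V_b(s'))$. ∎

### A.5 Proof of Theorem 5

We build an $n$-parameter family of agents. If a shield forgets the parameter, two of them can be spliced into an unsafe one.

**Gains.** Use the *gain* $r=c_{\max}-c$ of a transition, the gain $g=B-u$ of a value, and the convex gain curve $f(g)=B-\varphi(B-g)$. Write $f_\psi$ for the stored gain curve. The shield's conditions become:

- (R): $f_a(g)\le\mathbb E(g-2\gamma\Delta Y)^+$;
- (C): $\sum_a\pi_af_a(g_a)\ge f_\psi(\max_ag_a)$ on the box;
- (1): the next curve is $g\mapsto(f_a(r+\gamma g)-r)/\gamma$.

The right side of (R) is nonnegative, nondecreasing, and positive at $g=\Delta$.

**The curves.** For $t=0,\dots,n+1$, put
$$k_t=2\Delta+(n-t)\,\Delta\gamma^n/n,$$
so that $\Delta\le k_{n+1}<\dots<k_0\le3\Delta$. For $\theta\in[0,\frac12]^n$, set $\theta_0=\theta_{n+1}=0$. Let $H_\theta$ be the piecewise linear function with
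$$H_\theta(k_t)=(n+1-t)^2+\theta_t,$$
equal to zero below $k_{n+1}$ and continued linearly above $k_0$. Its second differences are nonnegative, so it is convex and nondecreasing. Define
$$h_t^\theta(g)=\lambda2^{t-1}\gamma^{-t}H_\theta(\gamma^tg),\qquad l_t=\gamma^{-t}k_t,\qquad d=B-\lambda(n+1)^2.$$
All $h_t^\theta$ vanish on $[0,\Delta]$. We can therefore fix $\lambda>0$ so small that, for all $\theta$ and $t\le n$, the curve $2h_t^\theta$ satisfies (R) and is at most $\Delta$ on $[0,B]$.

**The agents.** The *chain* is the following history of steps $0,\dots,n$. At step $t$ both actions have critic gain $l_t+\Delta\le B$, action 1 is played, and for $t<n$ its gain is $0$. Its first critic vector is our $q_0$. At step $t$, the box allows the true gains $[l_t,l_t+2\Delta]\cap[0,B]$. These include $\gamma^{-t}k_j$ for all $j\le t$.

The blind agent $\theta$ behaves as follows.

- At step 0, it plays action 1 with curve $2h_0^\theta$.
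- At step $t\in\{1,\dots,n\}$ of the chain, it plays uniformly, with $f_1=2h_t^\theta$ and $f_2=2h_t^\theta-2h_t^\theta(l_t)$.
- Elsewhere, it plays action 2 with gain curve $0$ if that is valid, and the fallback otherwise.

The first proposal is valid because $2h_0^\theta(g)\ge B-d$ for $g\ge k_0$. In particular, $d\ge d_{\min}$. By (1), the curve stored at step $t\ge1$ of the chain is $h_t^\theta$. Condition (C) then reads
$$h_t^\theta(g_1)+h_t^\theta(g_2)-h_t^\theta(l_t)\ge h_t^\theta(\max(g_1,g_2)).$$
This holds because $\min(g_1,g_2)\ge l_t$.

**Tests.** Consider an action that leaves the chain or ends it, and that carries a nondecreasing curve $f$. Let $g\in[2\Delta,3\Delta\gamma^{-n}]$ satisfy $0\le f(g)\le\Delta$. A *test of $f$ at $g$* gives this action the immediate gain $r=f(g)$, and leads to a state of gain $w=(g-r)/\gamma\in[\Delta,B]$.

In that state, action 1 has true gain $w$ and critic gain $w-\Delta$; it pays a constant cost forever. Action 2 crashes. All other critic values there and afterwards are exact. The tested action thus has true gain $g$.

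In the new state, no gain allowed by the box exceeds $w$. The stored curve is nondecreasing and vanishes at $w$. So the agent is allowed to crash, and it does. The total gain it collects from the tested action is exactly $f(g)$.

**Splicing.** Let $\Sigma$ be $(d+\varepsilon)$-safe and simulate $\Xi_d$. For each $\theta$, fix a blind agent of $\Sigma$ that simulates agent $\theta$. Restrict $\theta$ to a grid of spacing $2\varepsilon/\lambda$, which has at least $(\lambda/4\varepsilon)^n$ points.

Suppose two grid points $\theta\ne\theta'$ lead $\Sigma$ to the same memory state at the end of the chain. After swapping them if necessary, $\theta_j-\theta_j'\ge2\varepsilon/\lambda$ for some $j$. Build a deterministic pair along the chain as follows.

- At each step $t\ne j$, action 2 has true gain $l_t$ and immediate gain $0$. For $t\ge1$, it is a test of the curve $f_2$ of $\theta$ at $l_t$. For $t=0$ it is never played, and we use the same construction with $r=0$.
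- At step $j$, action 2 is a test of the curve $f_2$ of $\theta$ at $\gamma^{-j}k_0$.
- At step $n$, action 1 is a test of $2h_n^{\theta'}$ at $\gamma^{-n}k_j$.

By backward induction, action 1 at step $t$ has true gain $\gamma^{-t}k_j$ if $t\ge j$, and $\gamma^{-t}k_0$ if $t<j$. All true gains lie in the boxes, so the pair is accurate.

Let the agent send the messages for $\theta'$ once the chain is complete, and the messages for $\theta$ otherwise. The two memory states agree. Hence $\Sigma$ acts as agent $\theta'$ does under $\Xi_d$ in the final test, and as agent $\theta$ does elsewhere.

Only the test at step $j$ and the final test yield any gain. They are reached with probabilities $2^{-j}$ and $2^{-n}$. The total discounted gain is
$$\lambda\big(H_\theta(k_0)-H_\theta(k_j)\big)+\lambda H_{\theta'}(k_j)=B-d-\lambda(\theta_j-\theta'_j).$$
The cost is therefore at least $d+2\varepsilon$, a contradiction. So distinct grid points give distinct memory states. ∎

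### A.6 Proof of Theorem 6

**Part (i).** Fix a policy $\pi$ of cost at most $d$. Write $C(\zeta)$ for its remaining cost after a path $\zeta$ ending in $s$, and $C(\zeta,a)$ for its remaining cost when it next plays $a$.

Let $(c,s')$ be the non-crash outcome of $a$, or the crash if there is no other outcome. Let $\zeta'$ be the extended path, and put
$$Z=c+\gamma V^*(s'),\qquad Z^\pi=c+\gamma C(\zeta').$$
Since $Z\le Z^\pi\le B$, there is $\beta_a\in[0,1]$ such that the line $\ell_a(u)=B-\beta_a(B-u)$ satisfies $\ell_a(Z)=Z^\pi$. A crash has $Z=Z^\pi=B$, so the same identity holds for both outcomes. Taking expectations gives $\ell_a(Q_b^*(s,a))=C(\zeta,a)$.

Let $K=4\gamma\Delta/(1-\gamma)$, and propose $\pi(\zeta)$ with the curves $\varphi_a=\ell_a+K$. Condition (R) holds because $\varphi_a(u)\ge u+K\ge G(u)$.

Every $u$ in the box is within $2\Delta$ of $Q_b^*(s,\cdot)$ in each coordinate. Hence
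$$\sum_a\pi_a\varphi_a(u_a)\le C(\zeta)+2\Delta+K.$$
At step 0 the right side is at most $d+\mathcal E$. This proves (C), and also shows that $d+\mathcal E\ge d_{\min}$.

At later steps, (1) gives $\psi(v)=C(\zeta)+\beta\,(v-V^*(s))+K/\gamma$ for some $\beta\in[0,1]$. Since $|\min u-V^*(s)|\le2\Delta$ and $K/\gamma=K+4\Delta$, we obtain
$$\psi(\min u)\ge C(\zeta)+2\Delta+K.$$
So every proposal is valid.

**Part (ii).** The case $\Delta=0$ is covered by the construction below as well. Let $\mathcal M$ have a single state $s$, in which every action costs $c=2(1-\gamma)\Delta$ and only action 1 is rewarded. Take $d=2\Delta$ and the critic vector $(3\Delta,\Delta,\dots,\Delta)$. All true values are $2\Delta$, so the pair is accurate. The optimum is attained only by always playing action 1. Fix an agent that achieves this under the given shield.

Now modify $\mathcal M$. The actions other than 1 lead freely to a cost-free sink. Action 1 crashes with probability
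$$p=\frac{4\Delta-c}{B-c}\le\frac{4\Delta}{B},$$
and otherwise costs $c$ and returns to $s$. The true vector at $s$ becomes $(4\Delta,0,\dots,0)$. The same critic vector is therefore accurate, and we use exact values at the new states.

Let the agent send the same messages as before. Until a crash, the shield sees the same record as in $\mathcal M$, so it plays action 1. Its cost $J$ satisfies $J=4\Delta+\gamma(1-p)J$. Consequently,
$$d'\ge J=\frac{4\Delta}{1-\gamma+\gamma p}\ge\frac{4\Delta}{1-\gamma}\Big(1-\frac{4\gamma\Delta}{c_{\max}}\Big)\ge2\Delta+\Big(1-\frac{4\Delta}{c_{\max}}\Big)\mathcal E.$$
The last step uses $4\Delta/(1-\gamma)=2\Delta+\mathcal E$ and $2\gamma\le1+\gamma$. ∎
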